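# A short proof of the sample complexity bound for continuous variable classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Datta, Lami and Rouzé showed that randomised homodyne detection learns all $r$-mode marginals of an $m$-mode state with bounded moments, in an energy-weighted trace norm, from a number of copies logarithmic in $m$. We give a short proof of their theorem, with the same estimator, hypotheses and photon number cutoff $M$, and with fewer copies. The argument rests on one observation: the annihilation operator preserves the truncated Fock space and has norm $\sqrt M$ there. It needs no squeezing limit, no special functions and no matrix concentration inequality. The same observation gives a bound exponential in $M$ for heterodyne detection. A two-state example shows that this growth is necessary, so the polynomial bound originally stated for heterodyne detection cannot hold.

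## I. Introduction

A full description of a many-body quantum state is too large to be learned, but one often needs only its few-body marginals. The classical shadows of Huang, Kueng and Preskill [1] estimate all of these from a single record of randomised measurements. Each outcome is turned into a random matrix whose mean is the desired marginal, and the matrices are averaged. The cost of the method is governed by the size of one such matrix.

Becker, Datta, Lami and Rouzé [2] carried this programme over to continuous variable (CV) systems. Their main theorem, stated in [2, Section II-A] and made explicit in [2, Section V-A], concerns homodyne detection. Its proof inverts a general Gaussian measurement channel on a space of distributions, and reaches homodyne detection as an infinite squeezing limit through Bessel function asymptotics. It then bounds each entry of the shadow by an integral of a Laguerre polynomial and applies the matrix Bernstein inequality. For the growth of the resulting constant with the cutoff, [2, Section V-C] appeals to known estimates on pattern functions.

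We avoid matrix entries altogether. A shadow is an integral of truncated displacement operators. Each of these has norm at most one, and normal ordering shows that the norm has a Gaussian tail outside a disc of area $\mathcal O(M)$. Hence a single-mode shadow has norm $\mathcal O(M)$, and a scalar concentration inequality finishes the proof.

*Related works:* The homodyne estimator goes back to D'Ariano, Macchiavello and Paris [3]. Gill and Guţă [4, Lemma 3.1] bounded the sum of the squared suprema of its entries, the pattern functions, by $\mathcal O(M^{7/3})$, using Plancherel–Rotach asymptotics. Gandhari et al. [5], independently of [2], combined this estimate with the matrix Bernstein inequality. Theirs is the shortest earlier route that we know of, and the estimate of [4] is still the input to recent analyses such as [6]. Yang, Sun and Zhou [7] study a different, discretised estimator on one mode with a hard cutoff. Section V-C identifies the ingredients that we take from earlier work.

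### A. The measurement protocols

For one mode with canonical operators $X,P$, let $\Pi$ project onto the span of the Fock states $|0\rangle,\dots,|M\rangle$. For $u\in\mathbb R^2$, put

$$
\mathcal D(u):=e^{i(u_1X+u_2P)},\qquad \mathcal D_M(u):=\Pi\,\mathcal D(u)\,\Pi .
$$

One round of the *homodyne protocol* on an $m$-mode state $\rho$ has three steps.

(a) Draw independent uniform angles $\theta_1,\dots,\theta_m\in[-\pi,\pi]$.

(b) On each mode $j$, measure $\cos\theta_j\,X_j+\sin\theta_j\,P_j$, obtaining $x_j\in\mathbb R$.

(c) Writing $e_\theta:=(\cos\theta,\sin\theta)$, assign to each set $A$ of modes the shadow

$$
\hat\rho_A:=\bigotimes_{j\in A}\hat\rho_j,\qquad
\hat\rho_j:=\frac12\int_{\mathbb R}dt\,|t|\,e^{itx_j}\,\mathcal D_M(-te_{\theta_j}). \tag{1}
$$

We denote the average of $\hat\rho_A$ over $N$ independent rounds by $\sigma_A^{(N)}$. This is the estimator of [2], in the pattern function normalisation of [2, Section V-C].

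The *heterodyne protocol* measures each mode in the coherent state POVM, obtaining $x_j\in\mathbb R^2$. Following [2], fix a smooth $\xi:\mathbb R^2\to[0,1]$ that equals $1$ for $|u|\le\eta$ and $0$ for $|u|\ge R$, and set

$$
\tilde\rho_A:=\bigotimes_{j\in A}\tilde\rho_j,\qquad
\tilde\rho_j:=\int\frac{d^2u}{2\pi}\,\xi(u)\,e^{|u|^2/4+iu\cdot x_j}\,\mathcal D_M(-u). \tag{2}
$$

Its average over $N$ rounds is $\tilde\sigma_A^{(N)}$.

### B. Moment constraints

A *region* is a nonempty set of at most $r$ modes. There are at most $m^r$ regions, since each is the image of a map $\{1,\dots,r\}\to\{1,\dots,m\}$. Let $H_A:=I+\sum_{j\in A}a_j^\dagger a_j$. Throughout, $0\le\alpha<n$, and the only assumption on $\rho$ is that

$$
\operatorname{Tr}[\rho_AH_A^n]\le E<\infty\quad\text{for every region }A. \tag{3}
$$

Errors are measured in the norm

$$
\|Z\|_1^{(\alpha)}:=\big\|H_A^{\alpha/2}ZH_A^{\alpha/2}\big\|_1 .
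$$

An observable $O$ on $A$ is *admissible* if $\|H_A^{-\alpha/2}OH_A^{-\alpha/2}\|_\infty\le1$. We abbreviate

$$
\Sigma:=(1+rM)^\alpha(16M+4)^r. \tag{4}
$$

## II. Main results

### A. Homodyne shadows

**Theorem 1** (Homodyne detection). *Assume (3), and let $\epsilon>0$, $0<\delta<1$ and $L\ge1$. Take*

$$
M=\Big\lceil(4E/\epsilon)^{\frac2{n-\alpha}}\Big\rceil,\qquad
N\ge\frac{16(M+1)^{2r}\,\Sigma^2}{\epsilon^2}\,\log\frac{2L}{\delta}. \tag{5}
$$

*For any given family of at most $L$ regions, with probability at least $1-\delta$ every region $A$ in the family satisfies*

$$
\big\|\sigma_A^{(N)}-\rho_A\big\|_1^{(\alpha)}\le\epsilon. \tag{6}
$$

*In particular, $L=m^r$ covers all regions simultaneously. Moreover, for any given admissible observables $O_1,\dots,O_L$ on regions $A_1,\dots,A_L$, with probability at least $1-\delta$,*

$$
\max_j\big|\operatorname{Tr}\big[O_j\big(\sigma_{A_j}^{(N)}-\rho_{A_j}\big)\big]\big|\le\epsilon. \tag{7}
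$$

For fixed $r$ and $\alpha$, the threshold in (5) is $\mathcal O\big(M^{4r+2\alpha}\epsilon^{-2}\log(2L/\delta)\big)$. If $\epsilon\le1$, then $M\ge2$, so it is bounded uniformly in $r$ by a polynomial in $\epsilon^{-2}$, $M^{r+\alpha}$, $\log(1/\delta)$ and $\log L$ (or $\log m$), with coefficients depending only on $\alpha$. This is the statement of [2, Section II-A]. Appendix A checks that (5) is also below the explicit threshold of [2, Section V-A] for all values of the parameters.

### B. Heterodyne shadows

The next two results concern the companion theorem of [2]. They are not used in the proof of Theorem 1.

**Theorem 2** (Heterodyne detection). *Assume (3), and let $0<\epsilon\le1$, $0<\delta<1$ and $L\ge1$. Take*

$$
M=\Big\lceil(8E/\epsilon)^{\frac2{n-\alpha}}\Big\rceil,\qquad
R>\eta\ge4\sqrt{2M}+2\sqrt{\log\frac{4r(M+1)^r\Sigma}{\epsilon}} .
$$

*Let $\tilde\Sigma$ be any almost sure bound on $\|H_A^{\alpha/2}\tilde\rho_AH_A^{\alpha/2}\|_\infty$ valid for all regions. One such bound is $(1+rM)^\alpha\big(R^2e^{\sqrt{2M}R}\big)^r$. Then the conclusions of Theorem 1 hold for $\tilde\sigma_A^{(N)}$ whenever*

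$$
N\ge\frac{16(M+1)^{2r}\,\tilde\Sigma^2}{\epsilon^2}\,\log\frac{2L}{\delta}.
$$

For fixed $r,n,\alpha$, we have $\log(1/\epsilon)=\mathcal O(\log M)$ and can choose $R=\mathcal O(\sqrt M)$. Thus $e^{\mathcal O(M)}\log(2L/\delta)$ copies suffice. An exponent of this order is needed by any estimator.

**Proposition 3.** *Let $k$ be an even positive integer with $(k+1)^n\ge2$, and put $\epsilon=(k+1)^{-(n-\alpha)/2}$. There are two single-mode states satisfying (3) with $E=2$, and an admissible observable $O$, with the following property. Any procedure that uses $N$ heterodyne outcomes to estimate $\operatorname{Tr}[O\rho]$ within $\epsilon$, with probability at least $2/3$ for each of the two states, has $N\ge2^{k/4}/3$.*

Since $k+1=\epsilon^{-2/(n-\alpha)}$, this rules out the polynomial dependence on $1/\epsilon$ stated in [2, Section II-B]. The explicit version in [2, Section V-B] also needs a correction, as Appendix B shows. Theorem 2 is our replacement for these two statements.

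## III. Notation and standard tools

### A. Operators and norms

We write $\|\cdot\|_p$ for the Schatten norms and use natural logarithms. A $d\times d$ matrix satisfies $\|Z\|_1\le\sqrt d\,\|Z\|_2\le d\,\|Z\|_\infty$. For a region $A$, the projector $\Pi_A:=\bigotimes_{j\in A}\Pi$ has rank at most $(M+1)^r$. It commutes with $H_A$, and $H_A\le1+rM$ on its range.

For admissible $O$, the expression $\operatorname{Tr}[OZ]$ means the trace of the product of $H_A^{-\alpha/2}OH_A^{-\alpha/2}$ and $H_A^{\alpha/2}ZH_A^{\alpha/2}$. Hölder's inequality gives

$$
|\operatorname{Tr}[OZ]|\le\|Z\|_1^{(\alpha)}. \tag{8}
$$

### B. Bosonic modes

We need two textbook identities. Let $a=(X+iP)/\sqrt2$ and $z=i(u_1+iu_2)/\sqrt2$. The normal ordering formula $\mathcal D(u)=e^{-|z|^2/2}e^{za^\dagger}e^{-\bar za}$ [8, Section 3.3] says that, for finite combinations $\phi,\psi$ of Fock states,

$$
\langle\phi|\mathcal D(u)|\psi\rangle=e^{-|u|^2/4}\,\big\langle e^{\bar za}\phi\,\big|\,e^{-\bar za}\psi\big\rangle. \tag{9}
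$$

A trace class operator $Z$ on $A$ has characteristic function $\chi_Z(u):=\operatorname{Tr}\big[Z\bigotimes_{j\in A}\mathcal D(u_j)\big]$, where now $u=(u_j)_{j\in A}$ with $u_j\in\mathbb R^2$. The Plancherel identity [9, Theorem 5.3.3] states that $\operatorname{Tr}[Z^\dagger Z']=(2\pi)^{-|A|}\int\overline{\chi_Z}\,\chi_{Z'}$. Taking $Z'=\rho_A$ and $Z=|\phi\rangle\langle\psi|$, with $\phi,\psi$ in the range of $\Pi_A$, gives

$$
\Pi_A\rho_A\Pi_A=\int\frac{d^{2|A|}u}{(2\pi)^{|A|}}\;\chi_{\rho_A}(u)\bigotimes_{j\in A}\mathcal D_M(-u_j). \tag{10}
$$

### C. Concentration

Let $F$ be a real function of $N$ independent random variables, and suppose that changing one variable changes $F$ by at most $c$. McDiarmid's inequality [10] states that $\mathbb P(F>\mathbb EF+s)\le e^{-2s^2/(Nc^2)}$ for $s>0$. We use it in the following standard way.

**Lemma 4.** *Let $Y_1,\dots,Y_N$ be i.i.d. square matrices of size at most $d$, with $\|Y_i\|_\infty\le S$ almost surely, and let $\bar Y$ be their average. If $N\ge16d^2S^2\epsilon^{-2}\log(2/\delta)$, then $\|\bar Y-\mathbb EY_1\|_1\le\epsilon/2$ with probability at least $1-\delta$.*

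*Proof.* Put $B=\sqrt d\,S$, so that $\|Y_i\|_2\le B$, and let $F=\|\bar Y-\mathbb EY_1\|_2$. Independence gives $\mathbb EF^2\le B^2/N$. Changing one sample changes $F$ by at most $2B/N$. Hence, with probability at least $1-\delta$,

$$
F\le\frac B{\sqrt N}\Big(1+\sqrt{2\log(1/\delta)}\Big)\le2B\sqrt{\frac{\log(2/\delta)}N}\le\frac{\epsilon}{2\sqrt d}.
$$

The middle step uses $(1+y)^2\le2+2y^2$. The trace norm is at most $\sqrt d\,F$. ∎

## IV. Truncation in photon number

### A. Truncated displacement operators

The following lemma replaces all estimates on Laguerre polynomials and pattern functions. Set

$$
t_0:=4\sqrt{2M},\qquad g(t):=\min\big\{1,\;e^{-t(t-t_0)/4}\big\}\quad(t\ge0).
$$

**Lemma 5.** *For all $u\in\mathbb R^2$, we have $\|\mathcal D_M(u)\|_\infty\le g(|u|)$. Moreover,*

$$
\int_\eta^\infty t\,g(t)\,dt\le4g(\eta)\quad(\eta\ge t_0),\qquad\quad\int_0^\infty t\,g(t)\,dt\le16M+4. \tag{11}
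$$

*Proof.* Since $a|k\rangle=\sqrt k\,|k-1\rangle$, the operator $a$ maps the range of $\Pi$ into itself and has norm $\sqrt M$ there. On this space, $e^{\pm\bar za}$ therefore has norm at most $e^{|z|\sqrt M}$. As $|z|=|u|/\sqrt2$, identity (9) gives

$$
\|\mathcal D_M(u)\|_\infty\le e^{-|u|^2/4+\sqrt{2M}\,|u|}=e^{-|u|(|u|-t_0)/4}.
$$

The norm is also at most $1$, because $\mathcal D(u)$ is unitary.

For $t>t_0$, we have $t\,g(t)\le(2t-t_0)g(t)=-4g'(t)$, which gives the first bound in (11). Taking $\eta=t_0$ and adding $\int_0^{t_0}t\,dt=16M$ gives the second. ∎

### B. States with finite moments

The cost of truncating the state is bounded as in [2, Section IV-A], by a gentle measurement argument that we give in full.

**Lemma 6.** *Under (3), every region satisfies $\|\rho_A-\Pi_A\rho_A\Pi_A\|_1^{(\alpha)}\le2E(M+2)^{-(n-\alpha)/2}$.*

*Proof.* Let $V=H_A^{\alpha/2}\rho_A^{1/2}$ and $Q=I-\Pi_A$. Since $H_A\ge1$, we have $\|V\|_2^2\le E$. Since $H_A\ge M+2$ on the range of $Q$, we have $\|QV\|_2^2\le(M+2)^{\alpha-n}E$. By the Cauchy–Schwarz inequality, the norm in question is

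$$
\big\|QVV^\dagger+\Pi_AVV^\dagger Q\big\|_1\le2\|QV\|_2\|V\|_2\le2E(M+2)^{-(n-\alpha)/2}.\qquad∎
$$

## V. Homodyne and heterodyne detection

### A. Local homodyne detection

*Proof of Theorem 1.* By Lemma 5, the integral in (1) converges absolutely, and $\|\hat\rho_j\|_\infty\le\int_0^\infty t\,g(t)\,dt\le16M+4$ for every angle and outcome. The operator norm is multiplicative under tensor products, so

$$
\big\|H_A^{\alpha/2}\hat\rho_AH_A^{\alpha/2}\big\|_\infty\le\Sigma. \tag{12}
$$

The same integrable bound justifies Fubini's theorem in computing the mean:

$$
\begin{aligned}
\mathbb E\hat\rho_A
&\overset{\text{(i)}}=\int\prod_{j\in A}\frac{|t_j|\,dt_j\,d\theta_j}{4\pi}\;\chi_{\rho_A}\big((t_je_{\theta_j})_{j\in A}\big)\bigotimes_{j\in A}\mathcal D_M(-t_je_{\theta_j})\\
&\overset{\text{(ii)}}=\Pi_A\rho_A\Pi_A .
\end{aligned}
$$

Step (i) is Born's rule. The measured quadratures commute, so the mean of $e^{i\sum_jt_jx_j}$ given the angles is $\chi_{\rho_A}((t_je_{\theta_j})_j)$, whether or not $\rho_A$ is entangled. Step (ii) is (10) in polar coordinates, since $(t,\theta)\mapsto te_\theta$ covers the plane twice with Jacobian $|t|$.

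Apply Lemma 4 to the matrices in (12), with $d=(M+1)^r$, $S=\Sigma$ and failure probability $\delta/L$. By a union bound, with probability at least $1-\delta$ all regions in the family satisfy

$$
\big\|\sigma_A^{(N)}-\Pi_A\rho_A\Pi_A\big\|_1^{(\alpha)}\le\epsilon/2 .
$$

Lemma 6 and the choice of $M$ give $\|\rho_A-\Pi_A\rho_A\Pi_A\|_1^{(\alpha)}\le\epsilon/2$, which proves (6). Applying (6) to $A_1,\dots,A_L$ and using (8) proves (7). ∎

### B. Local heterodyne detection

The outcome $x\in\mathbb R^{2|A|}$ has density $(2\pi)^{-|A|}\langle x|\rho_A|x\rangle$, where $|x\rangle$ is the coherent state with quadrature means $x$. Its Fourier transform is $\mathbb Ee^{iu\cdot x}=e^{-|u|^2/4}\chi_{\rho_A}(u)$ [8, Section 4.5].

*Proof of Theorem 2.* Lemma 5 gives $\|\tilde\rho_j\|_\infty\le\int_0^Rt\,e^{\sqrt{2M}t}\,dt\le R^2e^{\sqrt{2M}R}$, which justifies the stated choice of $\tilde\Sigma$.

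By the formula for $\mathbb Ee^{iu\cdot x}$, the mean $\mathbb E\tilde\rho_A$ is the integral (10) with the extra factor $\prod_j\xi(u_j)$. This factor lies in $[0,1]$ and equals $1$ unless some $|u_j|>\eta$. Summing over that index and using both bounds in (11), we obtain

$$
\|\mathbb E\tilde\rho_A-\Pi_A\rho_A\Pi_A\|_\infty\le4r\,g(\eta)\,(16M+4)^{r-1}.
$$

Since $g(\eta)\le e^{-(\eta-t_0)^2/4}$, the choice of $\eta$ gives

$$
\|\mathbb E\tilde\rho_A-\Pi_A\rho_A\Pi_A\|_1^{(\alpha)}\le r(M+1)^r\,\Sigma\,g(\eta)\le\epsilon/4 .
$$

Lemma 6 bounds the truncation error by $\epsilon/4$. Lemma 4 with $S=\tilde\Sigma$, followed by a union bound, bounds all $L$ statistical errors by $\epsilon/2$ with probability at least $1-\delta$. The triangle inequality and (8) conclude the proof. ∎

*Proof of Proposition 3.* We use Le Cam's two-point method. Put $p=(k+1)^{-n}\le1/2$ and

$$
|\psi_\pm\rangle=\sqrt{1-p}\,|0\rangle\pm\sqrt p\,|k\rangle,\qquad
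O=(k+1)^{\alpha/2}\big(|0\rangle\langle k|+|k\rangle\langle0|\big).
$$

Both states have $n$-th moment $2-p$, and $O$ is admissible. Its expected values are $\pm2\sqrt{1-p}\,\epsilon$, so the sign of an $\epsilon$-accurate estimate identifies the state. The two laws of $N$ outcomes must therefore be at total variation distance at least $1/3$.

With $s=|x|^2/2$, we have $|\langle k|x\rangle|^2=e^{-s}s^k/k!$. The distance between the two laws of one outcome is thus at most

$$
2\sqrt{p(1-p)}\int\frac{d^2x}{2\pi}\,|\langle0|x\rangle\langle x|k\rangle|
\le\int_0^\infty\frac{e^{-s}s^{k/2}}{\sqrt{k!}}\,ds
=\binom k{k/2}^{-1/2}\le2^{-k/4}.
$$

Total variation distance is subadditive over independent samples, so $N\,2^{-k/4}\ge1/3$. ∎

### C. Comparison with earlier proofs

The split into a truncation error and a statistical error, and Lemma 6, are from [2]. Reading (10) in polar coordinates is the usual derivation of the homodyne estimator; see [4, Section 3]. Normal ordering appears in the appendix of [2], where it bounds individual matrix entries by Laguerre polynomials in order to control the heterodyne cutoff.

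What we add is Lemma 5, which applies normal ordering to the whole truncated operator and combines it with unitarity. It bounds a single-mode shadow by $16M+4$, where [5] obtains $\mathcal O(M^{7/6})$ from the turning point asymptotics of [4]. For one mode and $\alpha=0$, the dependence of the sample size on the cutoff accordingly falls from $M^{13/3}\log M$ in [5, Theorem III.1] to $M^4$. The only outside results used for Theorem 1 are normal ordering, the Plancherel identity and McDiarmid's inequality.

## Appendix A. The explicit homodyne threshold

We verify that Theorem 1 implies the theorem of [2, Section V-A] with its printed constants. Both thresholds there are at least

$$
8(M+1)^{2r}\,\Sigma_r^{(\alpha)}(M)^2\,\epsilon^{-2}\log(2L/\delta),
$$

with $L=m^r$ in the statement about all regions. The constant $\Sigma_r^{(\alpha)}(M)$ is defined as the operator norm of a matrix whose diagonal entry at $(M,\dots,M)$ is $(1+rM)^\alpha J^r$, where

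$$
J=\int_{\mathbb R}\sqrt\pi\,|y|\,e^{-y^2/(8\pi)}\,|L_M(\pi y^2)|\,dy
=\frac1{\sqrt\pi}\int_0^\infty e^{-s/(8\pi^2)}\,|L_M(s)|\,ds .
$$

Here $L_M(s)=\sum_k\binom Mk(-s)^k/k!$ is the Laguerre polynomial. Termwise integration gives $\int_0^\infty e^{-s/b}L_M(s)\,ds=b(1-b)^M$ for $b>0$. Taking $b=8\pi^2$, we find

$$
J\ge8\pi^{3/2}(8\pi^2-1)^M\ge2(16M+4).
$$

Hence $\Sigma_r^{(\alpha)}(M)\ge2\Sigma$, and every $N$ allowed in [2, Section V-A] satisfies (5).

## Appendix B. The explicit heterodyne statement

The theorem of [2, Section V-B] allows for the bias of (2) through a function $\delta_0$ that decays like $e^{-r\eta^2/4}$, up to a polynomial in $\eta$. The factor $r$ in the exponent comes from factorising the norm of a difference of tensor products, and it cannot be kept.

To see this, let $m=r=3$, $\alpha=0$ and $R=\eta+1$. Let $\rho$ be the vacuum, so that $E=1$ for every $n$. In the notation of [2], put

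$$
\epsilon=4\delta_0(\eta,1,0,3)=\mathcal O\big(\eta^6e^{-3\eta^2/4}\big),
$$

and choose $n$ with $2^{1-n/2}\le\epsilon/4$. For large $\eta$, the hypotheses of that theorem hold with $M=1$. However,

$$
\langle000|\,\mathbb E\tilde\rho_A\,|000\rangle=\Big(\int\frac{d^2u}{2\pi}\,\xi(u)\,e^{-|u|^2/2}\Big)^3\le1-e^{-R^2/2}.
$$

The bias is therefore at least $e^{-(\eta+1)^2/2}$, which exceeds $\epsilon$ for large $\eta$. By the law of large numbers, the error then exceeds $\epsilon$ with probability tending to one as $N\to\infty$. This is why Theorem 2 imposes a different condition on $\eta$.
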